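\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\begin{document}
\title{Sharp exponents and dimension-free concentration for multivariate exchangeable pairs with linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\renewcommand{\thefootnote}{}
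\footnotetext{2020 {\em Mathematics Subject Classification}: Primary 60E15; Secondary 60F10, 60J10.}
\footnotetext{{\em Keywords}: Exchangeable pairs, Stein's method, tail bounds, Lyapunov equation, reversible Markov chains.}}

\begin{abstract}
We study exchangeable pairs of square integrable random vectors in $\R^k$ for which
\[
E(\W'|\W)=(I_k-\Lambda)\W\quad\mbox{and}\quad E(\|\W-\W'\|_2^2\,|\,\W)\le K^2,
\]
with $\Lambda$ invertible. In every dimension and for all $u\ge0$, we prove
\[
P\left(2\int_0^\infty\|\Lambda e^{-s\Lambda}\W\|_2^2\,ds\ge K^2u\right)\le\frac{e^2}{4}\,e^{-u}.
\]
It follows that $P(\|\W\|_2\ge t)\le 2\exp(-t^2/(K^2\kappa))$, where $\kappa$ is the smaller of $\|\Lambda^{-1}\|_2$ and the sum of the reciprocals of the distinct positive eigenvalues of $\Lambda$. This improves a bound of Ghosh for orthants, by a factor in the exponent which is at least two and can be arbitrarily large.

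We also bound the probability of every convex set by means of an explicit rate function. For each $\Lambda$, we construct pairs with matrix $\Lambda/N$ and jumps at most $K$ which attain this rate as $N\to\infty$, for all convex sets that meet an explicit domain. Applications are given to reversible Markov chains and U-statistics.
\end{abstract}

\section{Introduction}
In Stein's method \cite{stein}, information on a random variable is extracted from an exchangeable pair whose regression is linear. For vectors, Reinert and R\"ollin \cite{reinert} allowed the regression coefficient to be a matrix. Without a remainder term, their condition reads
\begin{equation}\label{lin}
E(\W'|\W)=(I_k-\Lambda)\W .
\end{equation}
A statistic can often be made to satisfy (\ref{lin}) by adjoining auxiliary coordinates. The matrices which arise in this way are often triangular and not symmetric.

Ghosh \cite[Theorem 2.1]{ghosh} derived a concentration inequality from (\ref{lin}). He assumed that $\Lambda$ is invertible, that $\|\W-\W'\|_2\le K$ and that $\W$ has a finite moment generating function. With $\succeq$ denoting the coordinatewise order, his conclusion is
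\begin{equation}\label{ghosh}
P(\W\succeq\w),\ P(\W\preceq-\w)\le\exp\left(-\frac{\|\w\|_2^2}{2K^2\nu_1}\right)\quad\mbox{for }\w\succeq\mathbf{0},\qquad\nu_1=\|\Lambda^{-1}\|_2 .
\end{equation}
Chatterjee's inequality \cite[Theorem 1.5]{cha} already removes the factor $2$ in (\ref{ghosh}). To see this, apply it to $\ba^\top\W$ for a unit vector $\ba$, with the antisymmetric function $\ba^\top\Lambda^{-1}(\W-\W')$. Mackey, Jordan, Chen, Farrell and Tropp \cite{mackey} and Paulin, Mackey and Tropp \cite{paulin} extended Chatterjee's method to matrices. Their results bound norms, with a prefactor that grows with the dimension. None of these works determines how the tails of $\W$ depend on $\Lambda$.

We show that the relevant object is the speed $\|\Lambda e^{-s\Lambda}\x\|$ with which the mean flow brings a point $\x$ back to the origin. Integrating two functions of this speed gives a quadratic form $Q$ and a rate function $J\ge Q/K^2$. Under (\ref{lin}) with $\Lambda$ invertible, and with the bound on the jumps weakened to $E(\|\W-\W'\|_2^2|\W)\le K^2$, we prove
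\[
P(\W\in A)\le\exp\left(-\inf_AJ\right)\ \mbox{ for convex $A$},\qquad P(Q(\W)\ge K^2u)\le\frac{e^2}{4}e^{-u}.
\]
The second inequality says that leaving an ellipsoid in any direction has, up to a factor less than two, the same Gaussian bound as crossing one of its tangent hyperplanes. In particular $2\nu_1$ in (\ref{ghosh}) may be replaced by $\min(\nu_1,\rho)$, where $\rho$ is the sum of the reciprocals of the distinct positive eigenvalues of $\Lambda$. The ratio $\nu_1/\rho$ is unbounded already for $k=2$.

The exponents are sharp on the logarithmic scale. For every fixed $\Lambda$, and every point $\x$ in the span of its eigenvectors with positive eigenvalues whose speed stays below $K$, there are pairs with matrix $\Lambda/N$ and jumps at most $K$ such that $P(\W=N\x)=e^{-NJ(\x)+o(N)}$. We do not determine the best prefactors, and we do not treat remainder terms in (\ref{lin}).

Section 2 contains the two inequalities and their proofs. Section 3 turns them into bounds that involve only $\nu_1$ and the eigenvalues. The extremal pairs are constructed in Section 4. Section 5 deals with functions of reversible Markov chains, with graphs and U-statistics as examples.

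\section{The main result}
Throughout, $K>0$ and $\|\cdot\|$ is a nonzero seminorm on $\R^k$. We call it {\em Euclidean} if $\|\x\|=\|C\x\|_2$ for some matrix $C$ with $k$ columns. Seminorms are useful because they allow the jumps of auxiliary coordinates to be left unrestricted.

\begin{condition}\label{cond}
The pair $(\W,\W')\in\R^k\times\R^k$ is exchangeable, $E\|\W\|_2^2<\infty$, and (\ref{lin}) holds with an invertible real matrix $\Lambda$.
\end{condition}

Let $\cE$ be the span of the eigenvectors of $\Lambda$ whose eigenvalues are real and positive. Lemma \ref{lem-structure} will show that $\W\in\cE$ almost surely, so we assume $\cE\ne\{\mathbf{0}\}$. Put
\[
\ell(v)=v\log\frac{1+v}{1-v}=2\sum_{j\ge0}\frac{v^{2j+2}}{2j+1}\quad\mbox{for }0\le v<1,\qquad\ell(v)=\infty\quad\mbox{for }v\ge1 .
\]
For $\x\in\cE$ define
\begin{equation}\label{def-QJ}
Q(\x)=2\int_0^\infty\|\Lambda e^{-s\Lambda}\x\|^2\,ds\quad\mbox{and}\quad J(\x)=\int_0^\infty\ell\left(\frac{\|\Lambda e^{-s\Lambda}\x\|}{K}\right)ds,
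\end{equation}
and set $Q=J=\infty$ off $\cE$. Both functions are convex, $Q$ is finite on $\cE$, and $J\ge Q/K^2$.

\begin{theorem}\label{thm-main}
Assume Condition \ref{cond}, and let $V=E(\|\W-\W'\|^2\,|\,\W)$.

{\rm(a)} If $V\le K^2$ almost surely, then for every convex Borel set $A\subset\R^k$,
\begin{equation}\label{main-convex}
P(\W\in A)\le\exp\left(-\inf_{\x\in A}J(\x)\right).
\end{equation}

{\rm(b)} If $V\le K^2$ almost surely and the seminorm is Euclidean, then for every $u\ge0$,
\begin{equation}\label{main-ellipsoid}
P(Q(\W)\ge K^2u)\le\frac{e^2}{4}\,e^{-u}.
\end{equation}

{\rm(c)} If the seminorm is Euclidean, then $E[Q(\W)^p]\le p^pE[V^p]$ for every real $p\ge2$.
\end{theorem}

\begin{remark}\label{rem-main}
If $\cE=\R^k$ and $\|\cdot\|=\|\cdot\|_2$, then $Q(\x)=\x^\top M\x$, where $M$ is the solution of the Lyapunov equation
\[
M\Lambda+\Lambda^\top M=2\Lambda^\top\Lambda .
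\]
For symmetric $\Lambda$ this gives $M=\Lambda$, so (\ref{main-ellipsoid}) bounds $\W^\top\Lambda\W$. A nonsymmetric example is
\begin{equation}\label{example}
\Lambda=\frac1N\begin{pmatrix}1&-a\\0&2\end{pmatrix},\qquad M=\frac1N\begin{pmatrix}1&-a/3\\-a/3&2+a^2/3\end{pmatrix}.
\end{equation}
The prefactor $e^2/4=1.847\ldots$ cannot be lowered below $\sqrt e=1.648\ldots$. Indeed, if $k=1$, $W$ is uniform on $\{\pm K/2\}$ and $W'=-W$, then $\Lambda=2$ and $Q(W)=K^2/2$.
\end{remark}

Two lemmas precede the proof. We write $\pi$ for the law of $\W$ and $\Pi(\x,d\y)$ for the conditional law of $\W'$ given $\W=\x$. By exchangeability, $\Pi$ is a self-adjoint contraction of $L^2(\pi)$, and for $f,g\in L^2(\pi)$,
\begin{equation}\label{sym}
E[g(\W)(f(\W)-f(\W'))]=\tfrac12E[(g(\W)-g(\W'))(f(\W)-f(\W'))].
\end{equation}

\begin{lemma}\label{lem-structure}
Under Condition \ref{cond}, $E\W=\mathbf{0}$ and $\W\in\cE$ almost surely. If the seminorm is Euclidean, then $EQ(\W)=\frac12EV$, and for $1\le p\le\infty$, $V\in L^p$ implies $Q(\W)\in L^p$.
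\end{lemma}

\begin{proof}
Taking expectations in (\ref{lin}) gives $\Lambda E\W=\mathbf{0}$. Let $\Sigma=E\W\W^\top$. The matrix $E\W'\W^\top=(I_k-\Lambda)\Sigma$ is symmetric, so
\[
\Lambda\Sigma=\Sigma\Lambda^\top=\tfrac12E(\W-\W')(\W-\W')^\top .
\]
Thus the range of $\Sigma$, which contains $\W$ almost surely, is invariant under $\Lambda$. On this range $\Lambda$ is self-adjoint and nonnegative for the inner product $(\Sigma\ba,\Sigma\bb)\mapsto\ba^\top\Sigma\bb$. As $\Lambda$ is invertible, the range lies in $\cE$. In the Euclidean case the same identity gives
\[
EQ(\W)=2\int_0^\infty\mathrm{tr}(C\Lambda^2e^{-2s\Lambda}\Sigma C^\top)\,ds=\mathrm{tr}(C\Lambda\Sigma C^\top)=\tfrac12EV .
\]

Suppose $V\in L^p$. We have $\|\Lambda\W\|^2\le V$ and $\Lambda(I_k-\Lambda)^{j+1}\W=E(\Lambda(I_k-\Lambda)^j\W'|\W)$. By induction and Jensen's inequality, $\|\Lambda(I_k-\Lambda)^j\W\|^2\in L^p$ for all $j\ge0$. By the Cayley--Hamilton theorem, the quadratic form $Q$ on $\cE$ vanishes wherever the quadratic form $\sum_{j<k}\|\Lambda(I_k-\Lambda)^j\x\|^2$ does. It is therefore bounded by a multiple of that form, and $Q(\W)\in L^p$.
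\end{proof}

The next lemma is the reason why no dimension appears in (\ref{main-ellipsoid}). We run the Markov chain of the pair until it leaves $\{Q>u\}$, and shorten the last jump so that it ends near the boundary, raising its rate to preserve the drift. Stopping at a level set is a classical route to exponential integrability \cite{garsia}, and a related localization underlies the recent use of obstacle problems for Riesz transforms. Interpolating along a jump is familiar from the zero bias construction of Goldstein and Reinert \cite{goldstein}.

\begin{lemma}\label{lem-level}
Assume Condition \ref{cond}, and let the seminorm be Euclidean. For $u\ge0$ and $\x,\y\in\cE$, let $r_u(\x,\y)$ be the Lebesgue measure of $\{v\in[0,1]:(1-v)Q(\x)+vQ(\y)>u\}$. Then
\begin{equation}\label{level}
E(Q(\W)-u)_+\le E\left[r_u(\W,\W')\,\|\W-\W'\|^2\right].
\end{equation}
\end{lemma}

\begin{proof}
We work on $\cE$. Let $\Omega=\{\x\in\cE:Q(\x)>u\}$; we may suppose $\pi(\Omega)>0$. Fix $\epsilon\in(0,1)$ and put
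\[
r=\max(r_u,\epsilon),\qquad\z(\x,\y)=\x+r(\x,\y)(\y-\x).
\]
The function $r$ is symmetric, and equals $1$ on $\Omega\times\Omega$. If $\x\in\Omega$ and $\y\notin\Omega$, then convexity and $r_u\le r\le 1$ give
\begin{equation}\label{exit}
Q(\z(\x,\y))\le(1-r)Q(\x)+rQ(\y)\le u .
\end{equation}

\emph{The stopped semigroup.} Let $\mathcal{H}$ consist of the functions in $L^2(\pi)$ that vanish off $\Omega$, with inner product $\langle\cdot,\cdot\rangle$. For $\phi\in\mathcal{H}$, and for Borel functions $F$ bounded on $\Omega^c=\{Q\le u\}$, define
\[
L\phi(\x)=\one_\Omega(\x)\int\frac{\phi(\x)-\phi(\y)}{r(\x,\y)}\,\Pi(\x,d\y),\qquad
BF(\x)=\one_\Omega(\x)\int_{\Omega^c}\frac{F(\z(\x,\y))}{r(\x,\y)}\,\Pi(\x,d\y).
\]
For vector valued functions, operators act on each coordinate and inner products are summed over coordinates. By exchangeability,
\begin{equation}\label{form}
\langle\phi,L\psi\rangle=\frac12E\,\frac{(\phi(\W)-\phi(\W'))(\psi(\W)-\psi(\W'))}{r(\W,\W')} .
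\end{equation}
So $L$ is bounded, self-adjoint and nonnegative on $\mathcal{H}$. The operator $\epsilon^{-1}I-L$ preserves positivity. Hence so does $T_s=e^{-sL}$, and $p_s:=T_s\one_\Omega\ge e^{-s/\epsilon}$ on $\Omega$. Since $L\one_\Omega=B1$,
\begin{equation}\label{duhamel-1}
\one_\Omega=p_s+\int_0^sT_vB1\,dv ,
\end{equation}
and in particular $p_s\le1$.

Let $F_s(\x)=C\Lambda e^{-s\Lambda}\x$ and $f_s=F_s\one_\Omega$, so that $Q=2\int_0^\infty\|F_s\|_2^2\,ds$. The linear map $F_s$ vanishes on the null space of $Q$. It is therefore bounded on $\Omega^c$, and continuous in $s$ for the supremum norm on that set. For almost every $\x\in\Omega$, linearity and (\ref{lin}) give
\[
Lf_s(\x)-BF_s(\x)=\int\frac{F_s(\x)-F_s(\z(\x,\y))}{r(\x,\y)}\,\Pi(\x,d\y)=\int F_s(\x-\y)\,\Pi(\x,d\y)=F_s(\Lambda\x)=-\frac{d}{ds}f_s(\x).
\]
Solving this equation in $\mathcal{H}$, we find
\begin{equation}\label{duhamel-2}
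f_s=T_sf_0+\int_0^sT_vBF_{s-v}\,dv .
\end{equation}

\emph{Separating the contribution after the exit.} For a fixed vector $\ba$, (\ref{duhamel-1}) and (\ref{duhamel-2}) show that almost everywhere on $\Omega$,
\begin{align*}
2\ba^\top f_s-\|\ba\|_2^2&=2\ba^\top T_sf_0-\|\ba\|_2^2\,p_s+\int_0^sT_vB\left(2\ba^\top F_{s-v}-\|\ba\|_2^2\right)dv\\
&\le\frac{\|T_sf_0\|_2^2}{p_s}+\int_0^sT_vB\left(\|F_{s-v}\|_2^2\right)dv .
\end{align*}
Here $\|\cdot\|_2$ is the pointwise Euclidean length. The supremum of the left side over rational $\ba$ is $\|F_s\|_2^2$. Put $Y(s)=\int_\Omega p_s^{-1}\|T_sf_0\|_2^2\,d\pi$, which is finite. Integrating over $\Omega$ and over $s$, and using self-adjointness and Tonelli's theorem, we get
\[
\int_\Omega Q\,d\pi\le2\int_0^\infty Y(s)\,ds+\int_0^\infty\langle p_v,BQ\rangle\,dv .
\]
Now $BQ\le uB1$ by (\ref{exit}), and $\int_0^\infty\langle p_v,B1\rangle\,dv\le\pi(\Omega)$ by (\ref{duhamel-1}). Consequently
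\begin{equation}\label{split}
E(Q(\W)-u)_+\le2\int_0^\infty Y(s)\,ds .
\end{equation}

\emph{Removing the denominator.} Schur's test gives $\langle\phi,T_s\phi\rangle\le\int p_s\phi^2\,d\pi$ for $\phi\in\mathcal{H}$. Indeed, if $\phi=\sum c_i\one_{A_i}$ for a finite partition $(A_i)$ of $\Omega$, the right side exceeds the left by $\frac12\sum_{i,j}(c_i-c_j)^2\langle\one_{A_i},T_s\one_{A_j}\rangle\ge0$, and such functions are dense. Apply this to the coordinates of $\phi=p_s^{-1}T_sf_0$. The Cauchy--Schwarz inequality for the nonnegative operator $T_s$ yields
\[
Y(s)^2=\langle f_0,T_s\phi\rangle^2\le\langle f_0,T_sf_0\rangle\langle\phi,T_s\phi\rangle\le\langle f_0,T_sf_0\rangle\,Y(s).
\]
Thus $Y(s)\le\langle f_0,T_sf_0\rangle$.

\emph{The energy estimate.} For $R>0$ let $\psi=\int_0^RT_sf_0\,ds$ and $S=\langle f_0,\psi\rangle$, so that $\int_0^RY(s)\,ds\le S$. Since $\langle T_sf_0,T_Rf_0\rangle\ge0$, we have $\langle\psi,L\psi\rangle=\langle\psi,f_0-T_Rf_0\rangle\le S$. As $\psi$ vanishes off $\Omega$, (\ref{lin}), (\ref{sym}) and (\ref{form}) give
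\begin{align*}
S=E[\psi(\W)^\top C\Lambda\W]&=\tfrac12E[(\psi(\W)-\psi(\W'))^\top C(\W-\W')]\\
&\le\langle\psi,L\psi\rangle^{1/2}\left(\tfrac12E[r(\W,\W')\|\W-\W'\|^2]\right)^{1/2}.
\end{align*}
Hence $2S\le E[r(\W,\W')\|\W-\W'\|^2]$. Let $R\to\infty$, use (\ref{split}), and let $\epsilon\to0$ by dominated convergence.
\end{proof}

We can now prove the theorem. In part (a) we integrate the dissipation of entropy along a semigroup, as Otto and Villani \cite{otto} do. Lower bounds for this dissipation in terms of speed are known in stochastic thermodynamics as speed limits; see \cite{shiraishi}, and \cite{lee} for a version with the function $\ell$.

\begin{proof}[Proof of Theorem \ref{thm-main}]
(a) Suppose $\alpha=P(\W\in A)>0$, and let $\x=E(\W|\W\in A)$. The mean of a law carried by a convex subset of $\R^k$ lies in that subset, so $\x\in A\cap\cE$. For $\delta\in(0,1)$ put
\[
g_0=\delta+(1-\delta)\alpha^{-1}\one_A,\qquad g_s=e^{-s(I-\Pi)}g_0 .
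\]
Then $\delta\le g_s\le1/\alpha$, $Eg_s(\W)=1$, and $s\mapsto g_s$ is differentiable in the supremum norm. By self-adjointness, (\ref{lin}) and $E\W=\mathbf{0}$,
\[
\x_s:=E[g_s(\W)\W]=E[g_0(\W)e^{-s\Lambda}\W]=(1-\delta)e^{-s\Lambda}\x .
\]
Fix $s$ and write $g=g_s(\W)$, $g'=g_s(\W')$, $\bar g=(g+g')/2$ and $\tau=(g-g')/(g+g')$. By (\ref{lin}) and (\ref{sym}), $\Lambda\x_s=E[\bar g\tau(\W-\W')]$. Therefore
\[
\|\Lambda\x_s\|^2\le E[\bar g\tau^2]\,E[\bar g\|\W-\W'\|^2]=E[\bar g\tau^2]\,E[gV]\le K^2E[\bar g\tau^2].
\]
The function $v\mapsto\ell(\sqrt v)$ is convex and nondecreasing, and $E\bar g=1$. So (\ref{sym}) and Jensen's inequality give
\[
-\frac{d}{ds}E[g\log g]=\frac12E\left[(g-g')\log\frac{g}{g'}\right]=E[\bar g\,\ell(|\tau|)]\ge\ell\left(\frac{\|\Lambda\x_s\|}{K}\right).
\]
Since $0\le E[g\log g]\le\log(1/\alpha)$ for all $s$, integration gives $J((1-\delta)\x)\le\log(1/\alpha)$. By monotone convergence as $\delta\to0$, $J(\x)\le\log(1/\alpha)$, which proves (\ref{main-convex}).

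For (b) and (c), write $Q=Q(\W)$ and $Q'=Q(\W')$. Let $\omega\ge0$ be nondecreasing on $[0,\infty)$ and put $\Phi(y)=\int_0^\infty(y-u)_+\,\omega(u)\,du$. Then $\Phi'(y)=\int_0^y\omega(u)\,du$ is convex. Multiplying (\ref{level}) by $\omega(u)$ and integrating, we obtain
\begin{equation}\label{Phi}
E\Phi(Q)\le E\left[\|\W-\W'\|^2\int_0^1\Phi'((1-v)Q+vQ')\,dv\right]\le E\left[\|\W-\W'\|^2\,\frac{\Phi'(Q)+\Phi'(Q')}{2}\right]=E[V\Phi'(Q)].
\end{equation}

(b) By scaling we may take $K=1$. By Lemma \ref{lem-structure}, $Q$ is bounded and $EQ\le1/2$. Let $G(u)=E(Q-u)_+^2$. With $\omega=2\cdot\one_{[u,\infty)}$, (\ref{Phi}) gives
\[
G(u)\le2E(Q-u)_+=-G'(u).
\]
Thus $G(0)\le1$ and $G(u)\le e^{-u}$. For $u\ge2$ we conclude that $P(Q\ge u)\le G(u-2)/4\le e^{2-u}/4$. For $1/2\le u\le2$, Markov's inequality gives $P(Q\ge u)\le1/(2u)\le e^{2-u}/4$, because the log-concave function $ue^{2-u}$ is at least $2$ at both endpoints. For $u\le1/2$ the bound exceeds one.

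(c) We may suppose $EV^p<\infty$, and then $EQ^p<\infty$ by Lemma \ref{lem-structure}. With $\omega(u)=p(p-1)u^{p-2}$, (\ref{Phi}) and H\"older's inequality give $EQ^p\le p(EV^p)^{1/p}(EQ^p)^{1-1/p}$, as required.
\end{proof}

\section{Bounds in terms of the eigenvalues}
Let $\lambda_1<\cdots<\lambda_m$ be the distinct positive eigenvalues of $\Lambda$. Let $\nu$ be the least constant for which $\|\Lambda^{-1}\x\|\le\nu\|\x\|$ for all $\x$, with $\nu=\infty$ if there is none. For the norm $\|\cdot\|_2$ we have $\nu=\nu_1$. Put
\[
\rho=\sum_{j=1}^m\frac1{\lambda_j}\quad\mbox{and}\quad\kappa=\min(\nu,\rho).
\]

\begin{theorem}\label{thm-eigen}
Assume Condition \ref{cond} and $E(\|\W-\W'\|^2|\W)\le K^2$, and let $t\ge0$. If $A$ is a convex Borel set on which $\|\x\|\ge t$, then $P(\W\in A)\le\exp(-t^2/(K^2\kappa))$. If the seminorm is Euclidean, then
\begin{equation}\label{norm}
P(\|\W\|\ge t)\le\frac{e^2}{4}\exp\left(-\frac{t^2}{K^2\kappa}\right).
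\end{equation}
In particular, if $\|\cdot\|=\|\cdot\|_2$ and $\w\succeq\mathbf{0}$, then
\begin{equation}\label{orthant}
P(\W\succeq\w),\ P(\W\preceq-\w)\le\exp\left(-\frac{\|\w\|_2^2}{K^2\min(\nu_1,\rho)}\right).
\end{equation}
\end{theorem}

\begin{remark}
The constant $\rho$ depends neither on the multiplicities nor on the angles between the eigenspaces. In example (\ref{example}), $\rho=3N/2$ for all $a$, while $\nu_1\ge N|a|/2$.
\end{remark}

\begin{proof}
By Theorem \ref{thm-main} and $J\ge Q/K^2$, it suffices to show that $\|\x\|^2\le\kappa Q(\x)$ for $\x\in\cE$. Let $\y(s)=e^{-s\Lambda}\x$. The function $\|\y(s)\|$ is Lipschitz, tends to zero, and has derivative at most $\|\Lambda\y(s)\|$ in absolute value. If $\nu<\infty$, it follows that
\[
\|\x\|^2\le2\int_0^\infty\|\y(s)\|\,\|\Lambda\y(s)\|\,ds\le\nu Q(\x).
\]

For $\rho$ we use a classical computation with Blaschke products from the theory of exponential sums. Let $\beta(z)=\prod_j(\lambda_j-z)/(\lambda_j+z)$. Since $\beta(0)=1$, there are real numbers $\alpha_j$ with
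\[
\widehat h(z):=\frac{1-\beta(z)}{z}=\sum_{j=1}^m\frac{\alpha_j}{z+\lambda_j}.
\]
This is the Laplace transform of $h(s)=\sum_j\alpha_je^{-\lambda_js}$. We have $\widehat h(\lambda_j)=1/\lambda_j$, and hence
\begin{equation}\label{h}
\int_0^\infty h(s)^2\,ds=\sum_j\alpha_j\widehat h(\lambda_j)=\sum_j\frac{\alpha_j}{\lambda_j}=\widehat h(0)=-\beta'(0)=2\rho .
\end{equation}
Moreover $\x=\int_0^\infty h(s)\Lambda e^{-s\Lambda}\x\,ds$, as one checks on each eigenspace. By the Cauchy--Schwarz inequality, $\|\x\|^2\le2\rho\cdot Q(\x)/2=\rho Q(\x)$.
\end{proof}

\section{Optimality of the exponents}
In applications the regression matrix is typically of order $1/N$, where $N$ is the size of the system. Fix the seminorm, $K$ and an invertible matrix $\Lambda$. Let $\cC_N$ be the class of pairs which satisfy Condition \ref{cond} with the matrix $\Lambda/N$, and for which $\|\W-\W'\|\le K$ almost surely. Replacing $(\Lambda,\x)$ by $(\Lambda/N,N\x)$ in (\ref{def-QJ}) multiplies $Q$ and $J$ by $N$. Thus (\ref{main-convex}) gives
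\begin{equation}\label{scaled}
P(\W\in NA)\le\exp\left(-N\inf_AJ\right)\quad\mbox{for all pairs in }\cC_N .
\end{equation}
Define
\[
\cD=\Big\{\x\in\cE:\sup_{s\ge0}\|\Lambda e^{-s\Lambda}\x\|<K\Big\}.
\]
The function $J$ is finite on $\cD$, and it is infinite wherever the supremum exceeds $K$.

\begin{theorem}\label{thm-opt}
For every $\x\in\cD$ and all large $N$, there is a pair in $\cC_N$ with finitely many values such that
\begin{equation}\label{lower}
P(\W=N\x)\ge\exp(-NJ(\x)-o(N)).
\end{equation}
Consequently, for every convex Borel set $A$ that meets $\cD$,
\begin{equation}\label{limit}
\lim_{N\to\infty}\frac1N\log\sup_{\cC_N}P(\W\in NA)=-\inf_AJ .
\end{equation}
\end{theorem}

The pair will be a step of a birth and death chain that follows the curve $e^{-s\Lambda}\x$. To make (\ref{lin}) hold exactly, we attach a few leaves at the end of the chain. Their rates interlace the eigenvalues, as in the classical inverse problem for a string with point masses.

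\begin{proof}
The case $\x=\mathbf{0}$ of (\ref{lower}) is trivial. Otherwise, keeping only the eigenvalues that occur in $\x$, write $\x=\be_1+\cdots+\be_m$ with $\be_j\ne\mathbf{0}$, $\Lambda\be_j=\lambda_j\be_j$ and $0<\lambda_1<\cdots<\lambda_m$. The function $\sigma(s)=\|\Lambda e^{-s\Lambda}\x\|/K$ is Lipschitz on $[0,\infty)$, and $\sigma^*=\sup\sigma<1$. Below, $N$ is large, and implied constants depend only on $\x$, $\Lambda$, $K$ and the seminorm.

We shall construct a finite graph with masses $\mu_v>0$, symmetric conductances $c_{vw}\ge0$ and positions $\y_v\in\R^k$ such that
\[
\mbox{(i) }\sum_wc_{vw}(\y_v-\y_w)=\mu_v\Lambda\y_v,\qquad
\mbox{(ii) }\sum_wc_{vw}\le N\mu_v,\qquad
\mbox{(iii) }\|\y_v-\y_w\|\le\frac KN\ \mbox{ if }c_{vw}>0 .
\]
Let $Z=\sum_v\mu_v$. By (ii) there is an exchangeable pair of vertices $(\xi,\xi')$ with $P(\xi=v)=\mu_v/Z$, and with $P(\xi=v,\xi'=w)=c_{vw}/(NZ)$ for $v\ne w$. By (i) and (iii), $(\W,\W')=(N\y_\xi,N\y_{\xi'})$ belongs to $\cC_N$.

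\emph{The path.} Put $\delta=N^{-1/4}$, $s_0=0$ and
\[
a_i=\sigma(s_i)+\delta,\qquad\tau_i=\frac1{Na_i},\qquad s_{i+1}=s_i+\tau_i,\qquad q_i=\frac{1-a_{i+1}}{1+a_i}.
\]
Then $\delta\le a_i\le(1+\sigma^*)/2$, $N^{-1}\le\tau_i\le N^{-3/4}$ and $0<q_i\le1-\delta$. Let $n$ be the first index with $s_n\ge2\lambda_1^{-1}\log N$. Set $Z_{-1}=0$, $Z_0=1$ and $Z_{i+1}=Z_i/q_i$. On the path with vertices $0,\ldots,n$, take
\[
\mu_i=Z_i-Z_{i-1},\qquad c_{i,i+1}=Na_iZ_i .
\]
The definition of $q_i$ gives
\begin{equation}\label{mass}
\mu_i=a_{i-1}Z_{i-1}+a_iZ_i\quad\mbox{for }1\le i\le n .
\end{equation}
Together with $a_0<1$, this proves (ii) at the vertices $i<n$. Define $\y_0=\bb_0=\x$ and
\[
\y_{i+1}=\y_i-\tau_i\Lambda\bb_i,\qquad\bb_{i+1}=q_i\bb_i+(1-q_i)\y_{i+1}.
\]
Then
\begin{equation}\label{tension}
Z_i\bb_i=\sum_{l\le i}\mu_l\y_l\quad\mbox{and}\quad c_{i,i+1}(\y_i-\y_{i+1})=Z_i\Lambda\bb_i ,
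\end{equation}
which proves (i) at the vertices $i<n$.

To check (iii), write $\y_i=\sum_jy_{ij}\be_j$ and $\bb_i=\sum_jb_{ij}\be_j$, and let $\eta=8\lambda_mN^{-1/2}$. We claim that
\begin{equation}\label{ratio}
0<y_{ij}\le b_{ij}\le(1+\eta)y_{ij}.
\end{equation}
This is clear for $i=0$. Assume it for $i$ and put $\theta=b_{ij}/y_{ij}$. For large $N$ we have $\theta\le2$ and $\tau_i\lambda_j\theta\le1/2$. Hence $y_{i+1,j}=(1-\tau_i\lambda_j\theta)y_{ij}>0$, and
\[
0\le\frac{b_{i+1,j}}{y_{i+1,j}}-1=q_i\left(\frac{\theta}{1-\tau_i\lambda_j\theta}-1\right)\le(1-\delta)(\eta+8\lambda_m\tau_i)\le(1-\delta)(1+\delta)\eta\le\eta .
\]
This proves (\ref{ratio}). The same recursion shows that
\[
\exp\left(-(1+O(N^{-1/2}))\lambda_js_i\right)\le y_{ij}\le\exp(-\lambda_js_i).
\]
Since $se^{-s}$ is bounded, $b_{ij}=e^{-\lambda_js_i}+O(N^{-1/2})$ uniformly in $i$. Therefore $\|\Lambda\bb_i\|\le K\sigma(s_i)+O(N^{-1/2})\le Ka_i$, and $\|\y_i-\y_{i+1}\|\le K\tau_ia_i=K/N$. We also note that $0<y_{nj}\le N^{-2}$.

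\emph{The leaves.} Fix $0<\omega_1<\lambda_1<\omega_2<\cdots<\omega_m<\lambda_m$, independently of $N$. The Cauchy matrix with entries $1/(\lambda_j-\omega_l)$ is invertible, so we may define $d_1,\ldots,d_m$ by
\begin{equation}\label{cauchy}
\sum_{l=1}^m\frac{d_l}{\lambda_j-\omega_l}=\frac{b_{nj}}{y_{nj}},\qquad j=1,\ldots,m .
\end{equation}
By partial fractions and interlacing,
\[
\prod_{j=1}^m\frac{z-\lambda_j}{z-\omega_j}=1-\sum_{l=1}^m\frac{d_l^0}{z-\omega_l},\quad\mbox{where}\quad d_l^0=(\lambda_l-\omega_l)\prod_{j\ne l}\frac{\omega_l-\lambda_j}{\omega_l-\omega_j}>0 .
\]
Thus $(d_l^0)$ solves (\ref{cauchy}) with every right side replaced by $1$. By (\ref{ratio}), $d_l=d_l^0+O(N^{-1/2})>0$.

For each $l$, attach a leaf to the vertex $n$, with conductance $d_lZ_n$, mass $d_lZ_n/\omega_l$ and position
\[
\z_l=\sum_j\frac{\omega_l}{\omega_l-\lambda_j}\,y_{nj}\be_j .
\]
Then $\z_l-\y_n=\Lambda\z_l/\omega_l$, which is (i) at this leaf. By (\ref{tension}), $c_{n-1,n}(\y_n-\y_{n-1})=\mu_n\Lambda\y_n-Z_n\Lambda\bb_n$. So (i) at the vertex $n$ reads $\sum_ld_l(\y_n-\z_l)=\Lambda\bb_n$, and this is (\ref{cauchy}). Condition (ii) holds at the leaves because $\omega_l\le N$. It holds at $n$ because, by (\ref{mass}),
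\[
N\mu_n-c_{n-1,n}=Na_nZ_n\ge N^{3/4}Z_n\ge\sum_ld_lZ_n .
\]
Finally $\|\z_l-\y_n\|=O(N^{-2})$, which gives (iii) for the new edges.

\emph{The probability of the first vertex.} We have $P(\W=N\x)\ge\mu_0/Z=1/Z$ and $Z=O(Z_n)$. Also
\[
\log Z_n=\sum_{i<n}\log\frac{1+a_i}{1-a_i}+\log\frac{1-a_0}{1-a_n}=N\sum_{i<n}\tau_i\,\ell(a_i)+O(1).
\]
The function $\ell$ is Lipschitz on $[0,(1+\sigma^*)/2]$, so $\ell(a_i)=\ell(\sigma(s))+O(\delta)$ for $s\in[s_i,s_{i+1}]$. As $s_n=O(\log N)$, we obtain $\log Z\le NJ(\x)+O(N^{3/4}\log N)$. This proves (\ref{lower}).

In view of (\ref{scaled}) and (\ref{lower}), it remains to check that $\inf_{A\cap\cD}J=\inf_AJ$. Fix $\x_0\in A\cap\cD$. If $\x\in A$ and $J(\x)<\infty$, then $\x\in\cE$ and $\sup_s\|\Lambda e^{-s\Lambda}\x\|\le K$. For $0<\epsilon<1$ the point $(1-\epsilon)\x+\epsilon\x_0$ therefore lies in $A\cap\cD$, and the value of $J$ there is at most $(1-\epsilon)J(\x)+\epsilon J(\x_0)$. Letting $\epsilon\to0$ gives (\ref{limit}).
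\end{proof}

The construction also shows that the rate in (\ref{main-ellipsoid}) is sharp, and that $\rho$ is asymptotically the best constant depending on the eigenvalues alone.

\begin{corollary}\label{cor-opt}
{\rm(a)} Suppose that the seminorm is Euclidean and $0<Q(\x)<\infty$ for some $\x$. Then there are no constants $c_0$ and $c>1$ such that (\ref{main-ellipsoid}), for the matrix $\Lambda/N$, holds with right side $c_0e^{-cu}$ for all $N$, all $u$ and all pairs in $\cC_N$.

{\rm(b)} Let $0<\lambda_1<\cdots<\lambda_m$ and $0<\rho'<\sum_j1/\lambda_j$, and use the norm $\|\cdot\|_2$ on $\R^m$. There are a matrix $\Lambda$ with these eigenvalues and a vector $\w\succeq\mathbf{0}$ such that, for all large $N$, some pair in $\cC_N$ satisfies
\[
P(\W\succeq N\w)>\exp\left(-\frac{\|N\w\|_2^2}{K^2N\rho'}\right).
\]
\end{corollary}

\begin{proof}
For $\x\in\cE$ and small $\epsilon>0$, we have $\epsilon\x\in\cD$ and $J(\epsilon\x)=\epsilon^2Q(\x)/K^2+O(\epsilon^4)$. Part (a) follows from (\ref{lower}) at the point $\epsilon\x$, with $u=N\epsilon^2Q(\x)/K^2$.

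For (b), start with $\Lambda=\mathrm{diag}(\lambda_j)$, the seminorm $\|\y\|=|\sum_jy_j|$, and $x_j=\alpha_j/\lambda_j$ with $\alpha_j$ as in (\ref{h}). Then $\|\x\|=2\rho$ and $Q(\x)=2\int_0^\infty h^2\,ds=4\rho$, so $\|\x\|^2>\rho'Q(\x)$. This strict inequality persists for the norm $((\sum_jy_j)^2+\gamma\|\y\|_2^2)^{1/2}$ when $\gamma>0$ is small. Change the basis so that this norm becomes $\|\cdot\|_2$ and $\x\succeq\mathbf{0}$; the eigenvalues do not change. For small $\epsilon$, the vector $\w=\epsilon\x$ satisfies $J(\w)<\|\w\|_2^2/(K^2\rho')$, and (\ref{lower}) completes the proof.
\end{proof}

\section{An application to reversible Markov chains}
Any sum of eigenfunctions of a reversible chain can be embedded in a vector that satisfies (\ref{lin}). With a suitable seminorm, only the increments of the sum need to be controlled.

\begin{theorem}\label{thm-chain}
Let $(X,X')$ be an exchangeable pair in a measurable space, and let $\lambda_1,\ldots,\lambda_m$ be distinct positive numbers. Let $f=f_1+\cdots+f_m$, where each $f_j(X)$ is a square integrable vector in $\R^l$ with $E(f_j(X')|X)=(1-\lambda_j)f_j(X)$. Suppose $E(\|f(X)-f(X')\|_2^2\,|\,X)\le K^2$, and put $\rho=\sum_j1/\lambda_j$. Then for all $u,t\ge0$,
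\begin{equation}\label{square}
P\Bigg(\sum_{i,j=1}^m\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,f_i(X)^\top f_j(X)\ge K^2u\Bigg)\le\frac{e^2}{4}e^{-u}
\end{equation}
and
\[
P(\|f(X)\|_2\ge t)\le\frac{e^2}{4}\exp\left(-\frac{t^2}{K^2\rho}\right).
\]
If $l=1$, then $P(f(X)\ge t)$ and $P(f(X)\le-t)$ are at most $\exp(-t^2/(K^2\rho))$.
\end{theorem}

\begin{proof}
Take $\W=(f_1(X),\ldots,f_m(X))\in\R^{ml}$, and define $\W'$ in the same way from $X'$. Condition \ref{cond} holds for the block diagonal matrix with blocks $\lambda_jI_l$. For the Euclidean seminorm $\|(\x_1,\ldots,\x_m)\|=\|\sum_j\x_j\|_2$ we have $V\le K^2$, and
\[
Q(\W)=2\int_0^\infty\Big\|\sum_j\lambda_je^{-\lambda_js}f_j(X)\Big\|_2^2\,ds
\]
is the double sum in (\ref{square}). Now apply Theorems \ref{thm-main} and \ref{thm-eigen}.
\end{proof}

\begin{remark}
If $H_s$ is the continuous time semigroup of the chain, then $Q(\W)=2\int_0^\infty\|\partial_sH_sf(X)\|_2^2\,ds$. So Theorem \ref{thm-main}(c) bounds a Littlewood--Paley function by a gradient, and is an estimate of reverse Riesz type. For related recent results, which are not used here, see \cite{cjll} on the Riesz transform on complete manifolds and \cite{lai} on Littlewood--Paley functions of symmetric semigroups.
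\end{remark}

\subsection{Lipschitz maps on finite graphs}
Gaussian concentration on a graph is usually deduced from a logarithmic Sobolev inequality or from positive curvature, as in \cite{eldan}. The next bound needs only the spectrum.

\begin{proposition}
Consider a finite connected graph with at least two vertices. Let $\rho$ be the sum of the reciprocals of the distinct nonzero eigenvalues of its normalized Laplacian, and let $X$ be a vertex chosen with probability proportional to its degree. If $f$ takes values in $\R^l$ and $\|f(v)-f(w)\|_2\le1$ for every edge $vw$, then
\[
P(\|f(X)-Ef(X)\|_2\ge t)\le\frac{e^2}{4}\,e^{-t^2/\rho}\quad\mbox{for all }t\ge0 .
\]
\end{proposition}

\begin{proof}
Let $X'$ be a uniformly chosen neighbour of $X$. Expand $f-Ef(X)$ in the eigenspaces of the simple random walk and apply Theorem \ref{thm-chain}.
\end{proof}

\subsection{U-statistics}
Let $X=(X_1,\ldots,X_n)$ have i.i.d.\ coordinates, and let $\psi$ be a symmetric real kernel of degree $d\le n$ with mean zero and $|\psi|\le b$. Consider
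\[
U=n^{1/2}\binom nd^{-1}\sum_{i_1<\cdots<i_d}\psi(X_{i_1},\ldots,X_{i_d}).
\]
Form $X'$ by resampling a uniformly chosen coordinate. This affects $\binom{n-1}{d-1}$ summands, so $U$ changes by at most $K=2bd\,n^{-1/2}$. The term of order $j$ in the Hoeffding decomposition of $U$ satisfies the hypothesis of Theorem \ref{thm-chain} with $\lambda_j=j/n$. Hence, for $t\ge0$,
\[
P(U\ge t),\ P(U\le-t)\le\exp\left(-\frac{t^2}{4b^2d^2(1+\frac12+\cdots+\frac1d)}\right).
\]
From the same resampling step, (\ref{ghosh}) leads in \cite[Theorem 3.1]{ghosh} to a coefficient of $t^2/b^2$ that decays faster than exponentially in $d$, whereas here the decay is polynomial. This example serves only to compare the two general theorems. For bounded kernels, Hoeffding's direct argument \cite{hoeffding} uses independence to give the still better bound $\exp(-\lfloor n/d\rfloor t^2/(2nb^2))$.

\begin{thebibliography}{99}
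\bibitem{cha} S. Chatterjee (2007). Stein's method for concentration inequalities. {\em Probab. Theory Related Fields} {\bf 138}, 305--321.
\bibitem{cjll} R. Chen, R. Jiang, B. Li and H.-Q. Li (2026). The Coulhon--Duong conjecture for the Riesz transform on complete Riemannian manifolds. arXiv:2609.23503.
\bibitem{eldan} R. Eldan, J. R. Lee and J. Lehec (2016). Transport-entropy inequalities and curvature in discrete-space Markov chains. arXiv:1604.06859.
\bibitem{garsia} A. M. Garsia (1973). {\em Martingale Inequalities: Seminar Notes on Recent Progress}. W. A. Benjamin.
\bibitem{ghosh} S. Ghosh (2010). Multivariate concentration of measure type results using exchangeable pairs and size biasing. arXiv preprint, January 2010.
\bibitem{goldstein} L. Goldstein and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. {\em Ann. Appl. Probab.} {\bf 7}, 935--952.
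\bibitem{hoeffding} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.} {\bf 58}, 13--30.
\bibitem{lai} X. Lai, B. Li and J. Li (2026). Optimal orders for Hilbert-valued Littlewood--Paley functions of symmetric semigroups. arXiv:2611.10710.
\bibitem{lee} J. S. Lee, S. Lee, H. Kwon and H. Park (2022). Speed limit for a highly irreversible process and tight finite-time Landauer's bound. arXiv:2204.07388.
\bibitem{mackey} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp (2014). Matrix concentration inequalities via the method of exchangeable pairs. {\em Ann. Probab.} {\bf 42}, 906--945.
\bibitem{otto} F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. {\em J. Funct. Anal.} {\bf 173}, 361--400.
\bibitem{paulin} D. Paulin, L. Mackey and J. A. Tropp (2016). Efron--Stein inequalities for random matrices. {\em Ann. Probab.} {\bf 44}, 3431--3473.
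\bibitem{reinert} G. Reinert and A. R\"ollin (2009). Multivariate normal approximation with Stein's method of exchangeable pairs under a general linearity condition. {\em Ann. Probab.} {\bf 37}, 2150--2173.
\bibitem{shiraishi} N. Shiraishi, K. Funo and K. Saito (2018). Speed limit for classical stochastic processes. {\em Phys. Rev. Lett.} {\bf 121}, 070601.
\bibitem{stein} C. Stein (1986). {\em Approximate Computation of Expectations}. IMS Lecture Notes--Monograph Series {\bf 7}.
\end{thebibliography}
\end{document}
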